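# An energy estimate for discretized Tikhonov estimators in Hilbert scales under random noise

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Ill-posed problems, inverse estimation, Hilbert scales, Tikhonov regularization, Galerkin method, white noise.

**Abstract.** A short, self-contained proof is given of the convergence rates of Mathé and Pereverzev (1999) for Tikhonov regularization with discrete noisy data and a finite-dimensional trial space. As in their work, the operator is smoothing of order $a$ in a Hilbert scale, the discretization spaces have the corresponding approximation properties, and the penalty index $s$ and the smoothness $\mu$ of the solution satisfy $0\le s\le\mu\le a+2s$. The rates for noise of bounded variance and for white noise both follow from one pathwise estimate in the energy norm. For scales of Sobolev type, their lower bound for linear estimators is also proved directly.

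## 1. Introduction

Let $A$ be a smoothing linear operator in a real Hilbert space $X$. An unknown $x_0\in X$ is to be estimated from
$$y_\delta=Ax_0+\delta\xi ,\tag{1.1}$$
where $\xi$ is random noise and $0<\delta\le1$ is its level. Only finitely many measurements
$$(y_\delta,\varphi_i)=(Ax_0,\varphi_i)+\delta(\xi,\varphi_i),\qquad i=1,\dots,n,\tag{1.2}$$
are available, for instance the entries of a histogram. The system $\varphi=\{\varphi_i\}\subset X$ is called the design. One wants to know which accuracy can be reached, and how large $n$ has to be to reach it.

Tikhonov regularization in Hilbert scales goes back to Natterer (1984). Finite-dimensional trial spaces were treated by Engl and Neubauer (1988) and Neubauer (1988), and random noise by Mair and Ruymgaart (1996). Mathé and Pereverzev (1999), cited below as MP, combined these features with the discrete data (1.2); see also Mathé and Pereverzev (2001). Our references to numbered statements are to the 1999 preprint.

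The main result of MP is their Theorem 3.1. Let $A$ have order $a$, let $x_0$ have smoothness $\mu$, and let the penalty index satisfy $0\le s\le\mu\le a+2s$. Under approximation assumptions on the design and the trial space, a suitably tuned Tikhonov estimator then has mean squared error $O(\delta^{2\mu/(\mu+a)})$ for noise of bounded variance, and $O(\delta^{2\mu/(\mu+a+1/2)})$ for white noise.

The proof in MP separates bias and variance. The bias is compared with that of a semi-discrete estimator, whose analysis is quoted from Neubauer (1988). The variance is controlled through resolvent inequalities, a perturbation bound for the discretized operator, and interpolation. An interpolation theorem for the projector onto the trial space is quoted as well.

Here we prove the whole theorem without these steps. The estimator is a Galerkin solution for the inner product defined by the Tikhonov functional. Smoothness of $x_0$ makes the penalty term a small linear functional in the corresponding energy norm. We evaluate this functional twice, on the component of the error orthogonal to the trial space and on the component inside it. The argument needs only the Cauchy–Schwarz inequality and a scalar inequality applied to the generator of the scale. It involves no auxiliary estimator and no formula for the solution operator.

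The ingredients have clear precedents. Testing the error equation as in the lemmas of Céa and Strang, and the Aubin–Nitsche duality argument, are standard for finite elements; see Ciarlet (1978). The estimate behind our Lemma 3.2 appears in operator form in (3.20) of MP. The energy norm is used for Tikhonov regularization with discrete random data by Chen, Zhang and Zou (2021) and by Ling and Zhang (2026). Their bounds involve the norm of the solution in the penalty space, which corresponds to $\mu=s$. Egger and Hofmann (2018) cover $s\le\mu\le a+2s$ for deterministic noise without discretization, using the pairing (2.1) below, interpolation, and Young's inequality with three factors. Our contribution is the arrangement in Section 3, in which a single linear bound handles the whole range of $\mu$ together with both discretizations.

Section 4 gives an elementary proof of the lower bound for linear estimators, Theorem 4.1 of MP. Section 5 contains an example.

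## 2. Setup

Let $L$ be a self-adjoint, strictly positive operator in $X$. It generates the Hilbert scale $\{X_t\}_{t\in\mathbb R}$, with inner products $(x,y)_t=(L^tx,L^ty)$ and norms $\|\cdot\|_t$. We omit the index $t=0$. For $\mu\ge s$, $x\in X_\mu$ and $y\in X_s$, the Cauchy–Schwarz inequality gives
$$|(x,y)_s|=|(L^\mu x,L^{2s-\mu}y)|\le\|x\|_\mu\|y\|_{2s-\mu}.\tag{2.1}$$

We assume that for some $a,d,D>0$
$$d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a},\qquad x\in X,\tag{2.2}$$
and that the solution satisfies
$$x_0\in X_\mu^R:=\{x\in X_\mu:\ \|x\|_\mu\le R\}.\tag{2.3}$$

Two kinds of noise are considered. Noise of bounded variance is an $X$-valued random element with
$$\mathbf E\|\xi\|^2\le1.\tag{2.4}$$
White noise is a family of random variables $(\xi,f)$, linear in $f\in X$, with
$$\mathbf E(\xi,f)=0,\qquad \mathbf E(\xi,f)(\xi,g)=(f,g).\tag{2.5}$$

The letter $c$ stands for positive constants independent of $\delta,\alpha,m,n$ and $x_0$. The sign $\asymp$ denotes two-sided bounds with such constants.

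## 3. The discretized Tikhonov estimator as a Galerkin solution in the energy norm

### 3.1. The estimator

We may take the design orthonormal. Let $Q_n=\sum_{i=1}^n(\cdot,\varphi_i)\varphi_i$, so that observing (1.2) amounts to observing $Q_ny_\delta$. Fix $s$ with
$$0\le s\le\mu\le a+2s.\tag{3.1}$$
Let $V_m\subset X_s$ be a finite-dimensional subspace, and let $P_m$ be the $X_s$-orthogonal projector onto it. For $\alpha>0$, the estimator $\hat x=x^\delta_{\alpha,n,m}$ is the minimizer of
$$\|Q_nAx-Q_ny_\delta\|^2+\alpha\|x\|_s^2,\qquad x\in V_m .$$
The approximation assumptions are
$$\|(I-Q_n)Ax\|\le c_0\,n^{-(a+s)}\|x\|_s,\qquad x\in X_s,\tag{3.2}$$
$$\|(I-P_m)x\|_s\le c_0\,m^{-(a+s)}\|x\|_{a+2s},\qquad x\in X_{a+2s}.\tag{3.3}$$

**Remark 3.1.** These assumptions follow from those of MP. There $\|Ax\|_\nu\asymp\|x\|_{\nu-a}$ is required for all $\nu$. The case $\nu=0$ is (2.2). The case $\nu=a+s$, together with their bound $\|I-Q_n\|_{X_{a+s}\to X}\le cn^{-(a+s)}$, gives (3.2). Condition (3.3) is their (3.7). Their restrictions $\mu\ge s$ and $s\ge(\mu-a)/2$ appear in (3.1). They use $s\ge0$ tacitly when interpolating $X_0$ between $X_{-a}$ and $X_s$, and Remark 3.3 shows that this cannot be avoided.

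Put $h:=\alpha^{1/(2(a+s))}$ and suppose that, for some fixed $\kappa>0$,
$$\min\{m,n\}\ge\kappa/h .\tag{3.4}$$
Then the factors on the right of (3.2) and (3.3) are at most $C\sqrt\alpha$, where $C:=c_0\kappa^{-(a+s)}$. Assumptions (2.2), (2.3) and (3.1)–(3.4) are in force in the next two subsections.

On $X_s$ we introduce the energy inner product and its norm,
$$(x,y)_*:=(Q_nAx,Q_nAy)+\alpha(x,y)_s,\qquad \|x\|_*:=(x,x)_*^{1/2}.$$
The normal equations for $\hat x$ read $(\hat x,v)_*=(Q_ny_\delta,Q_nAv)$ for $v\in V_m$. Inserting (1.1), we obtain the error equation
$$(x_0-\hat x,v)_*=\alpha(x_0,v)_s-\delta(Q_n\xi,Q_nAv),\qquad v\in V_m.\tag{3.5}$$

### 3.2. Estimates for the energy norm

The assumption on the design bounds the energy norm from below.

**Lemma 3.1.** *Let $K^2:=1+(1+C^2)/d^2$. For $x\in X_s$ and $-a\le t\le s$,*
$$h^{a+t}\|x\|_t\le K\|x\|_* .$$

*Proof.* By (2.2) and (3.2),
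$$d^2\|x\|_{-a}^2\le\|Q_nAx\|^2+\|(I-Q_n)Ax\|^2\le(1+C^2)\|x\|_*^2 .$$
For $\lambda>0$ we have $\lambda^{2(a+t)}\le1+\lambda^{2(a+s)}$. Applied to the operator $hL$ and the vector $L^{-a}x$, this gives
$$h^{2(a+t)}\|x\|_t^2\le\|x\|_{-a}^2+\alpha\|x\|_s^2\le K^2\|x\|_*^2 .\qquad\square$$

The assumption on the trial space bounds the energy norm from above on the orthogonal complement of $V_m$.

**Lemma 3.2.** *Let $M:=1+C^2D^2$. If $u\in X_s$ and $P_mu=0$, then*
$$\|u\|_*^2\le M\alpha\|u\|_s^2 .$$

*Proof.* The element $g:=L^{-2(a+s)}u$ satisfies $\|g\|_{a+2s}=\|u\|_{-a}$. By orthogonality and (3.3),
$$\|u\|_{-a}^2=(u,g)_s=(u,g-P_mg)_s\le C\sqrt\alpha\,\|u\|_s\|u\|_{-a}.$$
Hence $\|Q_nAu\|\le D\|u\|_{-a}\le CD\sqrt\alpha\,\|u\|_s$. $\square$

### 3.3. Estimate of the error

**Proposition 3.1.** *For every realization of the noise,*
$$\|x_0-\hat x\|\le(2M+1)K^2R\,h^{\mu}+K\,\delta h^{-a}\|Q_n\xi\| .\tag{3.6}$$

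*Proof.* By (3.1), Lemma 3.1 applies with $t=2s-\mu$. Together with (2.1) and $\alpha=h^{2(a+s)}$, it shows that for all $x\in X_s$
$$\alpha|(x_0,x)_s|\le\alpha R\|x\|_{2s-\mu}\le\rho\|x\|_*,\qquad \rho:=KR\,h^{a+\mu}.\tag{3.7}$$
Write $x_0-\hat x=u+v$, where $u:=x_0-P_mx_0$ and $v:=P_mx_0-\hat x\in V_m$.

Since $\|u\|_s^2=(x_0,u)_s$, Lemma 3.2 and (3.7) give
$$\|u\|_*^2\le M\alpha(x_0,u)_s\le M\rho\|u\|_* .$$
For $v$, the error equation (3.5) and (3.7) give
$$\|v\|_*^2=\alpha(x_0,v)_s-\delta(Q_n\xi,Q_nAv)-(u,v)_*\le\big(\rho+\delta\|Q_n\xi\|+\|u\|_*\big)\|v\|_* .$$
Therefore
$$\|x_0-\hat x\|_*\le\|u\|_*+\|v\|_*\le(2M+1)\rho+\delta\|Q_n\xi\| .$$
Lemma 3.1 with $t=0$ turns this into (3.6). $\square$

### 3.4. Choice of the parameters and rates

It remains to balance the two terms in (3.6).

**Theorem 3.1** (Mathé and Pereverzev). *Assume (2.2), (2.3) and (3.1)–(3.3).*

*(i) If the noise satisfies (2.4), and $\alpha\asymp\delta^{\frac{2(a+s)}{a+\mu}}$, $n\asymp m\asymp\delta^{-\frac1{a+\mu}}$, then*
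$$\mathbf E\|x_0-x^\delta_{\alpha,n,m}\|^2\le c\,\delta^{\frac{2\mu}{\mu+a}}.$$

*(ii) If the noise satisfies (2.5), and $\alpha\asymp\delta^{\frac{2(a+s)}{a+\mu+1/2}}$, $n\asymp m\asymp\delta^{-\frac1{a+\mu+1/2}}$, then*
$$\mathbf E\|x_0-x^\delta_{\alpha,n,m}\|^2\le c\,\delta^{\frac{2\mu}{\mu+a+1/2}}.$$

*Proof.* In both cases $n\asymp m\asymp1/h$. Thus (3.4) holds, and (3.6) yields
$$\mathbf E\|x_0-\hat x\|^2\le c\big(h^{2\mu}+\delta^2h^{-2a}\,\mathbf E\|Q_n\xi\|^2\big).$$
In case (i), $\mathbf E\|Q_n\xi\|^2\le1$ and $\delta\asymp h^{a+\mu}$. In case (ii), $\mathbf E\|Q_n\xi\|^2=\sum_i\mathbf E(\xi,\varphi_i)^2=n\asymp1/h$ and $\delta\asymp h^{a+\mu+1/2}$. Either way the right-hand side is at most $c\,h^{2\mu}$, which is the assertion. $\square$

**Remark 3.2.** The proof gives a little more than the original one.

- The constant $\kappa$ is arbitrary, so the smallness condition (3.10) of MP is not needed.
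- The noise in (i) need not be centered. Deterministic noise is therefore included.
- In (3.5) the noise is paired only with elements of $Q_nAV_m$. We may thus replace $Q_n\xi$ in (3.6) by its orthogonal projection onto that space. For white noise this projection has second moment at most $\dim V_m$. Consequently, if $\dim V_m\le cm$ and $\alpha,m$ are chosen as in (ii), the same rate holds for every $n\ge\kappa/h$. In this situation the loss of accuracy for large designs, suggested in Remark 4.1 of MP, does not occur.

**Remark 3.3.** The theorem fails for negative $s$. Let $s<0<\mu\le a+2s$. In $X=\ell_2$ with unit vectors $f_k$, take $Lf_k=kf_k$, $A=L^{-a}$, $\varphi_k=f_k$ and $n=m$. For $N>m$ put
$$V_m=\operatorname{span}\{g,f_2,\dots,f_m\},\qquad g=f_1+m^{-(a+s)}N^{-s}f_N .$$
Then (3.2) and (3.3) hold with $c_0=2$, whatever $N$ is. For $x_0=Rf_1$ and exact data, the estimator is $Rg/(1+\alpha+\alpha m^{-2(a+s)})$. Its norm in $X$ tends to infinity as $N\to\infty$.

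## 4. Lower bounds for linear estimators

The best accuracy of linear estimation from $n$ measurements is defined by
$$\Delta_{n,\delta}^2:=\inf_T\ \sup_{x\in X_\mu^R}\mathbf E\|x-T(Ax+\delta\xi)\|^2 ,$$
where $T$ ranges over the maps $Ty=\sum_{i=1}^n(y,\varphi_i)z_i$ with $\varphi_i,z_i\in X$.

As in MP, the scale is now assumed to be of Sobolev type: for an orthonormal basis $\{f_k\}$ of $X$,
$$L^{-1}f_k=l_kf_k,\qquad l_k\asymp k^{-1}.\tag{4.1}$$
This is equivalent to their condition on the approximation numbers of the embeddings $X_t\to X$, $t>0$. We consider two situations.

**(a)** The noise is white. In this case we put $\beta:=0$.

**(b)** We have $Af_k=\gamma_ku_k$ for an orthonormal basis $\{u_k\}$, and the variables $c_\beta k^\beta(\xi,u_k)$ are independent and standard normal, for some $\beta\in\mathbb R$ and $c_\beta>0$.

Situation (b) is that of Theorem 4.1 of MP, whose proof uses the same basis $\{u_k\}$ for the operator and the noise. If $\beta<0$, only designs for which the $(\xi,\varphi_i)$ are defined are admitted.

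**Lemma 4.1.** *Assume (2.2), (4.1), and (a) or (b). Then every $T$ as above satisfies*
$$\mathbf E\|T\xi\|^2\ge c\sum_k k^{2(a-\beta)}\|TAf_k\|^2 .$$

*Proof.* In case (b),
$$\mathbf E\|T\xi\|^2=c_\beta^{-2}\sum_kk^{-2\beta}\gamma_k^{-2}\|TAf_k\|^2,$$
and $|\gamma_k|=\|Af_k\|\le Dl_k^a\le ck^{-a}$.

In case (a), the operator $AL^a$ extends to $X$ with norm at most $D$. In terms of Hilbert–Schmidt norms,
$$\mathbf E\|T\xi\|^2=\|T\|_{HS}^2\ge D^{-2}\|TAL^a\|_{HS}^2=D^{-2}\sum_kl_k^{-2a}\|TAf_k\|^2 .\qquad\square$$

**Theorem 4.1.** *Assume (2.2), (4.1), and (a) or (b). Let $\mu\ge0$ and $p:=\mu+a-\beta+1/2>0$. Then, for $n\ge1$ and $0<\delta\le1$,*
$$\Delta_{n,\delta}\ge c\,\big(n^{-\mu}+\delta^{\mu/p}\big).$$

*Proof.* Fix $T$. Since the noise is centered, the risk at $x$ equals
$$\|x-TAx\|^2+\delta^2\,\mathbf E\|T\xi\|^2 .$$
The operator $TA$ has rank at most $n$. It therefore annihilates some $x\in\operatorname{span}\{f_1,\dots,f_{n+1}\}$ with $\|x\|_\mu=R$. The risk at this $x$ is at least $\|x\|^2\ge cn^{-2\mu}$.

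Next let $N:=\lceil\delta^{-1/p}\rceil$. Suppose that $\|TAf_k\|\le1/2$ for some $k$ with $N\le k<2N$. Then $x=Rl_k^\mu f_k$ belongs to $X_\mu^R$, and $\|x-TAx\|^2\ge cN^{-2\mu}$. If there is no such $k$, Lemma 4.1 gives
$$\delta^2\,\mathbf E\|T\xi\|^2\ge c\,\delta^2N^{2(a-\beta)+1}=c\,(\delta N^p)^2N^{-2\mu}\ge cN^{-2\mu}.$$
In both cases the maximal risk is at least $cN^{-2\mu}\ge c\,\delta^{2\mu/p}$. Combining this with the first bound proves the theorem. $\square$

**Remark 4.1.** Comparing bias and variance coordinate by coordinate is a familiar device for linear estimators; see Donoho, Liu and MacGibbon (1990). It replaces the minimax theorem for arbitrary estimators that MP quote from Korostelev and Tsybakov (1993), which is not needed for $\Delta_{n,\delta}$.

For white noise, (4.1) and $\mu>0$, the rate in Theorem 3.1(ii) is thus optimal among linear estimators. Moreover, any linear estimator attaining it needs at least $c\,\delta^{-1/(\mu+a+1/2)}$ measurements. This conclusion does not require $A^*A$ and $L$ to share their eigenvectors.

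## 5. Application to histogram data

Let $X=L_2(0,1)$ and consider Abel's operator
$$Ax(t)=\frac1\pi\int_t^1\frac{x(\tau)}{\sqrt{\tau-t}}\,d\tau .$$
Both $A$ and $A^*$ are compact and injective. For $L=(A^*A)^{-1}$, condition (2.2) holds with $a=1/2$ and $d=D=1$, and $A^*$ maps $X$ isometrically onto $X_{1/2}$.

Let $Q_n$ be averaging over $n$ equal bins, let $V_m$ be the range of $Q_m$, and take $s=0$. Conditions (3.2) and (3.3) become the known estimates
$$\|(I-Q_n)A\|\le cn^{-1/2},\qquad\|(I-Q_m)A^*\|\le cm^{-1/2}.$$
To verify them, extend $x$ by zero. Then $A^*x$ and $Ax$ are restrictions to $(0,1)$ of $f=k*x$, where $k$ is $\pi^{-1}t^{-1/2}\chi_{(0,1)}(t)$ or its reflection. Since $\|k(\cdot+r)-k\|_{L_1(\mathbb R)}\le c|r|^{1/2}$, summation over the bins $J$ gives
$$\|(I-Q_n)f\|^2=\frac n2\sum_J\iint_{J\times J}|f(t)-f(\tau)|^2\,dt\,d\tau\le\sup_{|r|\le1/n}\|f(\cdot+r)-f\|_{L_2(\mathbb R)}^2\le\frac cn\|x\|^2 .$$

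Now let $x_0=A^*g$ with $\|g\|\le R$. Theorem 3.1 applies with $\mu=1/2$ and $n\asymp m\asymp1/\alpha$. The mean squared error is $O(\delta)$ under (2.4) with $\alpha\asymp\delta$, and $O(\delta^{2/3})$ under (2.5) with $\alpha\asymp\delta^{2/3}$. Section 5 of MP also discusses $\mu=1$, $s=0$. That case lies outside the range of their Theorem 3.1 and is not treated here.

## References

[1] Z. Chen, W. Zhang, and J. Zou. Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems. arXiv:2104.02352, 2021.

[2] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam, 1978.

[3] D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18:1416–1437, 1990.

[4] H. Egger and B. Hofmann. Tikhonov regularization in Hilbert scales under conditional stability assumptions. arXiv:1807.05807, 2018.

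[5] H. W. Engl and A. Neubauer. Convergence rates for Tikhonov regularization in finite-dimensional subspaces of Hilbert scales. *Proc. Amer. Math. Soc.*, 102:587–592, 1988.

[6] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction.* Lect. Notes Statist. 82, Springer, New York, 1993.

[7] D.-P. Ling and W. Zhang. Stochastic convergence analysis for large-scale linear discrete ill-posed problems. arXiv:2605.18259, 2026.

[8] B. A. Mair and F. H. Ruymgaart. Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.*, 56:1424–1444, 1996.

[9] P. Mathé and S. V. Pereverzev. Optimal discretization and degrees of ill-posedness for inverse estimation in Hilbert scales in the presence of random noise. Preprint 469, WIAS, Berlin, 1999.

[10] P. Mathé and S. V. Pereverzev. Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods. *SIAM J. Numer. Anal.*, 38:1999–2021, 2001.

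[11] F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. *Applic. Analysis*, 18:29–37, 1984.

[12] A. Neubauer. An a posteriori parameter choice for Tikhonov regularization in Hilbert scales leading to optimal convergence rates. *SIAM J. Numer. Anal.*, 25:1313–1326, 1988.
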